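\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}

\begin{document}

\title{A direct proof of the finite sufficient conditions for catalytic majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A conversion between entangled pure states that is ruled out by majorization may become possible with a catalyst. Elkouss, Maity, Nema and Strelchuk gave a finite list of inequalities that guarantees a catalyst when the initial Schmidt vector has no zero entry and its entries lie strictly between the smallest and largest entries of the target. Their proof passes through all R\'enyi entropies and rests on theorems of Kleme\v{s}, of Klimesh and Turgut, and of Aubrun and Nechita. Here we give a short, self-contained proof that needs none of these results. From the hypotheses we write down one convex function of one variable, approximate it by a polygon, and read off the catalyst from the corners. The argument also shows that the Shannon entropy condition can be removed from the list.
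\end{abstract}

\maketitle

\section{Introduction}

Which physical states can be turned into which others is a basic question in entanglement theory and in thermodynamics. For bipartite pure states under local operations and classical communication (LOCC), the answer is given by majorization~\cite{Nielsen,MO}. The answer changes if the parties may borrow an entangled state that they must return intact~\cite{JP}. The resulting relation is called catalytic majorization, or \emph{trumping}. It also underlies the second laws of quantum thermodynamics~\cite{Brandao}.

Klimesh~\cite{Klimesh} and Turgut~\cite{Turgut} characterized trumping by a continuum of entropic inequalities, and Aubrun and Nechita~\cite{AN} did the same for approximate trumping. The hard part of each result is to produce a catalyst. Klimesh carries out an asymptotic analysis of continuous catalysts, region by region in the R\'enyi parameter. Turgut combines a positivity lemma for polynomials with delicate perturbation estimates. Aubrun and Nechita use large deviations. Recent constructions of catalysts of controlled rank~\cite{KL} also start from the entropic inequalities.

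Elkouss, Maity, Nema and Strelchuk~\cite[Theorem~1]{EMNS} found a \emph{finite} set of sufficient conditions.\footnote{Statements and numbering from Ref.~\cite{EMNS} refer to the arXiv preprint.} They use a theorem of Kleme\v{s}~\cite{Klemes}, proved with Mellin transforms, to convert inequalities between symmetric polynomials into inequalities between R\'enyi entropies of bounded order. An observation of Mitra and Ok~\cite{MitraOk} covers the remaining orders. The catalyst then comes from the characterizations above, which carry most of the weight of the proof.

In this work we show that the passage through entropies can be skipped. A catalyst amounts to a piecewise linear convex function $g$ such that $\sum_i g(tx_i)\le\sum_i g(ty_i)$ for all $t>0$, where $\x$ and $\y$ are the initial and target Schmidt vectors. Each of the two families of polynomial conditions in Ref.~\cite{EMNS} gives this very inequality for an explicit smooth convex function. All that remains is to join the two functions and replace the result by a polygon. This takes only one-variable convexity and continuity, and no outside theorem on majorization or catalysis is invoked. We obtain both conclusions of the original theorem, exact and approximate, without its Shannon entropy hypothesis (Theorem~\ref{th:main}).

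\section{Majorization, catalysts and convex functions}

Let $P_n$ be the set of probability vectors with entries $x_1\ge\dots\ge x_n\ge0$. For vectors with equal sums, we write $\mathbf v\prec\mathbf w$ if, for every $k$, the $k$ largest entries of $\mathbf v$ sum to at most the $k$ largest entries of $\mathbf w$. Vectors of different lengths are padded with zeros. We denote by $T(\y)$ the set of $\x\in\bigcup_m P_m$ such that $\x\otimes\z\prec\y\otimes\z$ for some finite probability vector $\z$, and by $\overline{T(\y)}$ its closure in the $\ell_1$ norm.

Put $u_+=\max\{u,0\}$. Given $\x,\y\in P_n$ and a function $f$ on $[0,\infty)$, define
\begin{equation}
\Delta_f(t)=\sum_{i=1}^n f(ty_i)-\sum_{i=1}^n f(tx_i),\qquad t>0 .
\end{equation}
Adding an affine function to $f$ does not change $\Delta_f$.

Our first lemma restates the Hardy--Littlewood--P\'olya criterion for majorization~\cite{MO}, which is also the starting point of Refs.~\cite{Klimesh,Turgut}. The \emph{intercept} of an affine function is its value at $0$.

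\begin{lemma}\label{lem:polygon}
Let $\x,\y\in P_n$. Let $g$ be the maximum of finitely many affine functions with rational intercepts, with $g(0)>0$ and $g(u)=0$ for large $u$. If $\Delta_g(t)\ge0$ for all $t>0$, then $\x\in T(\y)$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_m$ be the corners of $g$ in $(0,\infty)$. Then
\begin{equation*}
g(u)=\sum_{j=1}^m c_j\,(1-u/u_j)_+\qquad(u\ge0),
\end{equation*}
where $c_j>0$ is the difference between the intercepts of the two pieces meeting at $u_j$. After rescaling $g$, the $c_j$ are integers. Let $\z$ contain $c_j$ copies of $1/u_j$ for each $j$. Let $\mathbf v=\x\otimes\z$ and $\mathbf w=\y\otimes\z$, both sorted in decreasing order. They have equal lengths and equal sums, so for $\tau>0$
\begin{align*}
0\le\tau\Delta_g(1/\tau)&=\sum_l(\tau-w_l)_+-\sum_l(\tau-v_l)_+\\
&=\sum_l(w_l-\tau)_+-\sum_l(v_l-\tau)_+ .
\end{align*}
The last expression vanishes at $\tau=0$. Taking $\tau=w_k$ gives
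\begin{align*}
\sum_{l\le k}v_l&\le k\tau+\sum_l(v_l-\tau)_+\\
&\le k\tau+\sum_l(w_l-\tau)_+=\sum_{l\le k}w_l .
\end{align*}
Hence $\z$, once normalized, is a catalyst.
\end{proof}

The next lemma allows curved functions. Since $\Delta_f(t)$ tends to zero at both ends of $(0,\infty)$, uniform approximation alone need not preserve its sign. We therefore ask that a single entry of $\y$ dominate at each end.

\begin{lemma}\label{lem:convex}
Let $\x,\y\in P_n$ with $x_n>0$. Let $f:[0,\infty)\to(0,\infty)$ be convex, with $f'(0)$ finite and $f(u)\to0$ as $u\to\infty$. Let $L$ be its tangent line at $0$, and put $h=f-L\ge0$. Suppose that $\Delta_f(t)>0$ for all $t>0$ and that, for some $\theta\in(0,1)$,
\begin{align}
\sum_i h(tx_i)&\le\theta\,h(ty_1)&&\text{for all small }t,\label{eq:small}\\
\sum_i f(tx_i)&\le\theta\,f(ty_n)&&\text{for all large }t.\label{eq:large}
\end{align}
Then $\x\in T(\y)$.
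\end{lemma}

\begin{proof}
Rescale $f$ so that $f(0)=1$. The line $L$ then has intercept $1$ and negative slope. Choose $0<a<b$ such that \eqref{eq:small} holds for $t\le a$, \eqref{eq:large} holds for $t\ge b$, and $L(a)\ge0\ge L(bx_n)$. By continuity, there is $\delta>0$ with $\Delta_f\ge n\delta$ on $[a,b]$.

At each point of the compact set $\{f\ge\delta\}$ take a supporting line of $f$. Lower it by an amount in $(\theta\delta,\delta)$ that makes its intercept rational. The lowered line lies below $f-\theta\delta$ everywhere and above $f-\delta$ in a neighborhood of the point. Finitely many of these neighborhoods cover the set. Let $g$ be the maximum of the corresponding lines, $0$ and $L$. Then
\begin{equation}\label{eq:sandwich}
\max\{0,L,f-\delta\}\le g\le\max\{0,L,f-\theta\delta\}.
\end{equation}
In particular $g(0)=1$ and $g(u)=0$ for large $u$. By Lemma~\ref{lem:polygon} it suffices to show that $\Delta_g\ge0$.

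For $a\le t\le b$, the bounds $f-\delta\le g\le f$ give $\Delta_g(t)\ge\Delta_f(t)-n\delta\ge0$.

For $t\ge b$ we have $L(tx_i)\le0$ for all $i$. Hence, by \eqref{eq:sandwich} and \eqref{eq:large},
\begin{align*}
\sum_i g(tx_i)&\le\sum_i\bigl(f(tx_i)-\theta\delta\bigr)_+\\
&\le\Bigl(\sum_i f(tx_i)-\theta\delta\Bigr)_+\\
&\le\theta\bigl(f(ty_n)-\delta\bigr)_+\le\sum_i g(ty_i).
\end{align*}
The second step uses $f\ge0$, and the last uses $g\ge(f-\delta)_+$.

For $t\le a$ we have $L(tx_i)\ge0$ for all $i$. Subtracting $L$ from \eqref{eq:sandwich} shows that $g-L\le(h-\theta\delta)_+$ at the points $tx_i$, and that $g-L\ge(h-\delta)_+$ everywhere. By \eqref{eq:small}, the same chain holds with $g-L,h,y_1$ in place of $g,f,y_n$. Thus $\Delta_g(t)=\Delta_{g-L}(t)\ge0$.
\end{proof}

\section{A direct proof of the finite conditions for trumping of state vectors}

The conditions of Ref.~\cite{EMNS} use symmetric polynomials studied by Kleme\v{s}~\cite{Klemes}. For an integer $R\ge1$ they are
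\begin{equation}
F_{k,R}(\x)=\sum_{\substack{k_1+\dots+k_n=k\\0\le k_i\le R}}\ \prod_{i=1}^n\frac{x_i^{k_i}}{k_i!}.
\end{equation}
Equivalently, in terms of the truncated exponential,
\begin{equation}\label{eq:gen}
\prod_i E(tx_i)=\sum_{k=0}^{nR}F_{k,R}(\x)\,t^k,\qquad E(u)=\sum_{j=0}^R\frac{u^j}{j!}.
\end{equation}
We write $e_k=F_{k,1}$ for the elementary symmetric polynomials. Powers and other functions of one variable act on vectors entrywise, and logarithms are natural.

By \eqref{eq:gen}, comparing the $F_{k,R}$ of $\x$ and $\y$ controls the sign of $\Delta_f$ for $f=-\log E$. In the same way, comparing the $e_k$ of $\x^{-S}$ and $\y^{-S}$ controls it for $f(u)=\log(1+u^{-S})$. The first function behaves as Lemma~\ref{lem:convex} requires at $0$, and the second at infinity. The following proof joins them.

\begin{proposition}\label{prop:join}
Let $\x,\y\in P_n$ with $x_n>0$, let $R\ge1$ be an integer, and let $S>0$. Suppose that
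\begin{enumerate}
\item[(A)] $\prod_iE(tx_i)>\prod_iE(ty_i)$ for all $t>0$, and $\sum_i x_i^{R+1}<y_1^{R+1}$;
\item[(B)] $e_k(\x^{-S})<e_k(\y^{-S})$ for $1\le k\le n$, and $\sum_i x_i^{-S}<y_n^{-S}$.
\end{enumerate}
Here $0^{-S}=+\infty$, so (B) is automatic if $y_n=0$. Then $\x\in T(\y)$.
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{eq:deriv}
\frac{d}{du}\bigl(u-\log E(u)\bigr)=\frac{u^R}{R!\,E(u)},
\end{equation}
which is increasing because $E(u)/u^R$ is decreasing. Hence $Q=E^{-S/R}$ has a convex logarithm. By (A), $\Delta_{\log Q}(t)>0$ for all $t>0$. Moreover, $Q$ decreases from $1$ to $0$, and
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}\frac{Q(tu)}{Q(t)}=u^{-S}\qquad(u\ge0).
\end{equation}
Define $t_0$ by $Q(t_0)=1/2$. By \eqref{eq:limit}, (B) and the homogeneity of $e_k$, there is $t_1\ge t_0/x_n$ such that
\begin{equation}\label{eq:ek}
e_k\bigl(Q(t\x)\bigr)<e_k\bigl(Q(t\y)\bigr)\qquad(t\ge t_1,\ 1\le k\le n).
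\end{equation}

We apply Lemma~\ref{lem:convex}, with a large constant $\lambda>0$, to
\begin{equation}\label{eq:f}
f=\log\max\{(\lambda+2)Q,\ 1+\lambda Q\}.
\end{equation}
The maximum is attained by the first term on $[0,t_0]$ and by the second on $[t_0,\infty)$. So $f$ is positive, has a finite derivative at $0$, and tends to $0$ at infinity. It is convex, because $\log((\lambda+2)e^q)$ and $\log(1+\lambda e^q)$ are increasing convex functions of $q=\log Q$.

We check that $\Delta_f>0$ in three ranges.
\begin{itemize}
\item For $t\le t_0$, we have $\Delta_f(t)=\Delta_{\log Q}(t)>0$.
\item For $t\ge t_1$, every $tx_i$ is at least $t_0$, so
\begin{equation*}
\Delta_f(t)\ge\log\frac{\prod_i(1+\lambda Q(ty_i))}{\prod_i(1+\lambda Q(tx_i))}.
\end{equation*}
Expanding in powers of $\lambda$ and using \eqref{eq:ek} shows that this is positive for every $\lambda>0$.
\item On $[t_0,t_1]$, which does not depend on $\lambda$, the function $\Delta_{\log Q}$ has a positive minimum. As $\lambda\to\infty$, we have $f-\log\lambda\to\log Q$ uniformly on $[0,t_1]$. So we can fix $\lambda$ with $\Delta_f>0$ on $[t_0,t_1]$.
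\end{itemize}

It remains to check the two ends. As $u\to0$, Eq.~\eqref{eq:deriv} gives
\begin{equation*}
h(u)=\frac SR\bigl(u-\log E(u)\bigr)\sim\frac SR\,\frac{u^{R+1}}{(R+1)!},
\end{equation*}
while $f(u)\sim\lambda Q(u)$ as $u\to\infty$. By (A) and (B),
\begin{align*}
\lim_{t\to0}\frac{\sum_ih(tx_i)}{h(ty_1)}&=\sum_i\Bigl(\frac{x_i}{y_1}\Bigr)^{R+1}<1,\\
\lim_{t\to\infty}\frac{\sum_if(tx_i)}{f(ty_n)}&=\sum_i\Bigl(\frac{y_n}{x_i}\Bigr)^{S}<1.
\end{align*}
The second line also holds for $y_n=0$, when the denominator is the constant $f(0)>0$. Any $\theta<1$ exceeding both limits satisfies \eqref{eq:small} and \eqref{eq:large}.
\end{proof}

We can now prove the theorem of Elkouss, Maity, Nema and Strelchuk.

\begin{theorem}\label{th:main}
Let $n>1$ and $\x,\y\in P_n$, with $x_n>0$ and $y_1>x_1$. Put
\begin{equation*}
r=\frac{\log n}{\log y_1-\log x_1},\qquad\bar r=\lfloor r+1\rfloor .
\end{equation*}
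If
\begin{equation}\label{eq:cond1}
F_{k,\bar r}(\x)\ge F_{k,\bar r}(\y),\qquad k\in\{\bar r+1,\dots,n\bar r\},
\end{equation}
then $\x\in\overline{T(\y)}$. Suppose in addition that either
\begin{enumerate}
\item $y_n=0$, or
\item $x_n>y_n>0$ and
\begin{equation}\label{eq:cond2}
F_{k,1}(\x^{-\bar s})<F_{k,1}(\y^{-\bar s}),\qquad k\in\{1,\dots,n\},
\end{equation}
where $s=\log n/(\log x_n-\log y_n)$ and $\bar s=\lfloor s+1\rfloor$.
\end{enumerate}
Then $\x\in T(\y)$.
\end{theorem}

\begin{proof}
Take $R=\bar r$. Since $R+1>r$,
\begin{equation*}
\sum_i x_i^{R+1}\le n\,x_1^{R+1}<y_1^{R+1}.
\end{equation*}
By the multinomial theorem, $F_{k,R}(\x)=F_{k,R}(\y)=1/k!$ for $k\le R$, and
\begin{equation*}
F_{R+1,R}(\x)-F_{R+1,R}(\y)=\frac{\sum_iy_i^{R+1}-\sum_ix_i^{R+1}}{(R+1)!}>0 .
\end{equation*}
Together with \eqref{eq:cond1} and \eqref{eq:gen}, this proves (A).

In case 1, (B) holds with $S=1$. In case 2 it holds with $S=\bar s$, by \eqref{eq:cond2} and because $S>s$ gives $\sum_ix_i^{-S}\le n\,x_n^{-S}<y_n^{-S}$. In both cases Proposition~\ref{prop:join} yields $\x\in T(\y)$.

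Finally, assume only \eqref{eq:cond1}. For $0<\eta\le x_n/2$, consider the vectors
\begin{equation*}
\x'=(x_1,\dots,x_{n-1},x_n-\eta,\eta),\qquad\y'=(\y,0)
\end{equation*}
in $P_{n+1}$. They inherit (A), because $E(u)E(v)\ge E(u+v)$ and $u^{R+1}+v^{R+1}\le(u+v)^{R+1}$ for $u,v\ge0$, by the binomial theorem. They satisfy (B) because $\y'$ ends in a zero. Hence $\x'\in T(\y')=T(\y)$. Letting $\eta\to0$ gives $\x\in\overline{T(\y)}$.
\end{proof}

Theorem~\ref{th:main} contains Theorem~1 of Ref.~\cite{EMNS}, where $y_1>x_1$ and $x_n>y_n$ are written as $r>0$ and $s>0$. There are two differences. First, that theorem also assumes the Shannon entropy inequality $H_1(\x)>H_1(\y)$ for exact trumping, and we do not need it. Second, it imposes \eqref{eq:cond1} strictly and starting from $k=\bar r$. Both sides equal $1/\bar r!$ at that index, so for the hypothesis to be satisfiable the index must be omitted or equality allowed. Our statement covers both readings.

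\section{Examples}

\emph{The finite conditions.} For $\x=(1/2,1/2)$ and $\y=(1,0)$ we have $\bar r=2$ and $F_{3,2}(\y)=F_{4,2}(\y)=0$. So the hypotheses of Theorem~\ref{th:main} can be met.

\emph{A pair that needs a catalyst.} Proposition~\ref{prop:join} can apply with $R$ smaller than $\bar r$. Take the vectors $\x=(0.4,0.4,0.1,0.1)$ and $\y=(0.5,0.25,0.25,0)$ of Jonathan and Plenio~\cite{JP}. Here $\x\nprec\y$ and $\bar r=7$, but $R=3$ suffices. Indeed, $\sum_ix_i^4=0.0514<0.0625=y_1^4$, and to the nearest integer the coefficients are as follows.
\begin{center}
\begin{tabular}{c|r|r}
$k$&$20^kF_{k,3}(\x)$&$20^kF_{k,3}(\y)$\\\hline
4&6324&6198\\
5&22000&20833\\
6&56805&51649\\
7&105387&91146\\
8&142677&108507\\
9&142601&72338
\end{tabular}
\end{center}
The coefficients agree for $k\le3$, and $F_{k,3}(\y)=0$ for $k>9$. Thus (A) holds, and (B) holds because $y_4=0$.

\section{Discussion}

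We have derived the finite conditions of Ref.~\cite{EMNS} from the definition of trumping. The proof is short because the polynomial inequalities carry more information than the entropic inequalities they imply. Starting from entropies, one has to search for a convex function $f$ with $\Delta_f>0$. Starting from the polynomials, one can write it down, as in Eq.~\eqref{eq:f}.

Several ingredients come from earlier work. The closest is that of Klimesh~\cite{Klimesh}, whose plan is also to join two continuous catalysts and then discretize. In our proof, Eq.~\eqref{eq:f} replaces the construction and joining of the two pieces, and Lemma~\ref{lem:convex} truncates and discretizes in one step. Turning rational weights into multiplicities is used by Turgut~\cite{Turgut}. The generating function \eqref{eq:gen}, its low-order coefficients and the function $u-\log E(u)$ appear in the work of Kleme\v{s}~\cite{Klemes}. The thresholds $r$ and $s$ are those of Ref.~\cite{EMNS}, following Mitra and Ok~\cite{MitraOk}. The idea of reaching $\overline{T(\y)}$ by giving $\x$ additional small entries is found in Aubrun and Nechita~\cite{AN}.

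The proof identifies a catalyst, whose entries are proportional to the reciprocals of the corners of the polygon in \eqref{eq:sandwich}. We have not estimated its dimension, and we have not treated the extension to thermal operations in Ref.~\cite{EMNS}.

\begin{thebibliography}{99}

\bibitem{Nielsen}
M.~A. Nielsen, Conditions for a class of entanglement transformations, Phys. Rev. Lett. \textbf{83}, 436 (1999).

\bibitem{MO}
A.~W. Marshall and I.~Olkin, \emph{Inequalities: Theory of Majorization and Its Applications} (Academic Press, New York, 1979).

\bibitem{JP}
D.~Jonathan and M.~B. Plenio, Entanglement-assisted local manipulation of pure quantum states, Phys. Rev. Lett. \textbf{83}, 3566 (1999).

\bibitem{Brandao}
F.~Brand\~ao, M.~Horodecki, N.~Ng, J.~Oppenheim, and S.~Wehner, The second laws of quantum thermodynamics, Proc. Natl. Acad. Sci. USA \textbf{112}, 3275 (2015).

\bibitem{Klimesh}
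M.~Klimesh, Inequalities that collectively completely characterize the catalytic majorization relation, arXiv:0709.3680 (2007).

\bibitem{Turgut}
S.~Turgut, Catalytic transformations for bipartite pure states, J. Phys. A \textbf{40}, 12185 (2007); see also arXiv:0707.0444.

\bibitem{AN}
G.~Aubrun and I.~Nechita, Catalytic majorization and $\ell_p$ norms, Commun. Math. Phys. \textbf{278}, 133 (2008).

\bibitem{KL}
J.~Kim and J.~Lee, Sharp rank costs of sharing entanglement catalysts, arXiv:2612.50162.

\bibitem{EMNS}
D.~Elkouss, A.~G. Maity, A.~Nema, and S.~Strelchuk, A finite sufficient set of conditions for catalytic majorization, arXiv:2502.20588 (2025); Commun. Phys. \textbf{9}, 164 (2026).

\bibitem{Klemes}
I.~Kleme\v{s}, Symmetric polynomials and $l^p$ inequalities for certain intervals of $p$, arXiv:1002.3938 (2010).

\bibitem{MitraOk}
T.~Mitra and E.~A. Ok, Majorization by $L^p$-norms, preprint (2001), as cited in Ref.~\cite{EMNS}.

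\end{thebibliography}

\end{document}
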